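# Implicit functions under Clarke's condition: the dimension-free deterministic cost is exponential in the condition number

Claude

*Autonomous unpublished manuscript*

We consider Lipschitz continuous mappings $F:\mathbb R^n\to\mathbb R^n$ such that every convex combination of generalized Jacobians of $F$ has its singular values in $[1,\kappa]$. This is the quantitative hypothesis behind the Implicit Function Theorem of Jongen, Klatte and Tammer (1990). Let $\kappa$ be large and $n\ge 3^\kappa$. We show that every deterministic method for solving $F(x)=0$, even one that sees all derivatives, has on some $C^\infty$ mapping of this class a relative residual of at least $\frac12\exp(-k/2.97^\kappa)$ after $k$ evaluations. This holds for all $k\le\exp(cn/\kappa^4)$, where $c>0$ is an absolute constant. The bound is sharp in two respects: $2^{O(\kappa)}$ evaluations per digit suffice in every dimension, and for fixed $\kappa$ the slow phase need not last longer than exponentially in $n$. In contrast, a number of evaluations per digit that is polynomial in the constants and independent of the dimension suffices for randomized methods. Locally, the same is true of deterministic methods for Kojima's system at a strongly stable stationary point with linearly independent active gradients.

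*Key words:* Implicit function, generalized Jacobian, oracle complexity, lower bound, homotopy, strong stability.

## 1. Introduction

For a Lipschitz continuous mapping $F:\mathbb R^n\to\mathbb R^n$, let $\Omega(F)$ be the closed convex hull of all generalized Jacobians $\partial F(x)$, $x\in\mathbb R^n$, in the sense of Clarke [4]. Given $\kappa\ge1$, we consider the class $\mathcal F(n,\kappa)$ of those $F$ for which

$$\|v\|\le\|Mv\|\le\kappa\|v\|\qquad\text{for all } M\in\Omega(F),\ v\in\mathbb R^n. \tag{1}$$

The mean value theorem [4, Proposition 2.6.5] gives

$$F(x)-F(x')\in\Omega(F)(x-x'). \tag{2}$$

Hence each $F\in\mathcal F(n,\kappa)$ is a homeomorphism of $\mathbb R^n$, and its zero $x(F)$ satisfies $\|x-x(F)\|\le\|F(x)\|\le\kappa\|x-x(F)\|$.

Up to scaling and localization, this is the setting of the Implicit Function Theorem of Jongen, Klatte and Tammer [11, Theorem 2.1]. Their Lipschitz modulus for the mapping $F\mapsto x(F)$ is $1/\delta$, where $\delta$ is the least singular value on a convex set of matrices enclosing the generalized Jacobian. Thus $\kappa$ corresponds to the condition number $\operatorname{Lip}(F)/\delta$. They obtain the existence of the zero from a degree argument, along the straight homotopy between the mapping and one of its generalized Jacobians [11, Lemma 2.2].

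We ask whether this theorem can be improved to an efficient one. Can $x(F)$ be approximated at a cost which is polynomial in the constants of the theorem?

A *deterministic method* generates points $x_0=0,x_1,x_2,\dots$, where $x_k$ is an arbitrary function of $n$, $\kappa$ and the germs of $F$ at $x_0,\dots,x_{k-1}$. An *evaluation* therefore reveals the value, the generalized Jacobian and all existing higher derivatives at one point. Arithmetic is exact and free. Let $T(n,\kappa,\varepsilon)$ be the least $k$ for which some deterministic method achieves

$$\min_{i\le k}\|F(x_i)\|\le\varepsilon\|F(0)\|\qquad\text{for all } F\in\mathcal F(n,\kappa).$$

Our main result, Theorem 2.1, gives a negative answer for deterministic methods. Together with Theorem 3.1 it yields, for all sufficiently large $\kappa$ and all $\varepsilon\in(0,\frac12)$,

$$2.97^{\kappa}\,\ln\frac1{2\varepsilon}\ \le\ \sup_n T(n,\kappa,\varepsilon)\ \le\ 2^{\lceil10\kappa\rceil}\Big\lceil\log_4\frac1\varepsilon\Big\rceil . \tag{3}$$

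The upper bound comes from following the homotopy of [11], which is therefore optimal up to the base of the exponential. The lower bound is not restricted to fewer steps than variables. Once $n\ge3^\kappa$, a single mapping holds the method to the slow rate for $\exp(cn/\kappa^4)$ steps.

Let us compare this with earlier work. Kummer [14] showed that Newton's method may fail under Clarke's condition. Qi and Sun [16] proved its local superlinear convergence for semismooth mappings. Our examples are smooth, and they apply to every deterministic method. The class $\mathcal F(n,\kappa)$ contains the $\kappa$-Lipschitz mappings that are strongly monotone with modulus one. For these, the dimension-free complexity of first order methods is of order $\kappa\ln(1/\varepsilon)$ (cf. [2, 15]). We know of no earlier lower bound under (1) that is superpolynomial in $\kappa$ when Jacobians are available.

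Lower bounds exponential in the dimension are known for Brouwer fixed points [10] and for the deterministic computation of Goldstein stationary points [6]. For the latter problem, a gap between deterministic and randomized methods appears in [12]. These problems carry no nonsingularity hypothesis such as (1). Lower bounds for Gauss–Newton type methods on systems with a Lipschitz continuous Jacobian are given in [19].

Section 2 contains the lower bound. In Section 3 we prove the matching upper bounds and show that randomization reduces the cost to $O(\kappa^4\ln(1/\varepsilon))$. Section 4 treats the application studied in [11], namely strongly stable stationary points. There the exponential cost does not occur.

Throughout, $\|\cdot\|$ denotes the Euclidean norm and the associated matrix norm. We write $B(x,r)$ for the closed ball, $B_{n\times n}$ for the closed unit ball of matrices, and $I$ for the unit matrix.

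## 2. An exponential lower bound

**Theorem 2.1.** *Let $1<\beta<2^{\pi/2}=2.9706\ldots$ Then there exist positive numbers $\kappa_0$ and $c$, depending only on $\beta$, with the following property. For every $\kappa\ge\kappa_0$, every $n\ge3^\kappa$ and every deterministic method there is a $C^\infty$ mapping $F\in\mathcal F(n,\kappa)$ such that $\|F(0)\|=1$ and*

$$\|F(x_k)\|\ge\tfrac12\exp(-k/\beta^{\kappa})\qquad\text{for all } k\le\exp(cn/\kappa^4). \tag{4}$$

*In particular, for these $\kappa$ and $n$ and for $0<\varepsilon<\frac12$,*

$$T(n,\kappa,\varepsilon)\ge\min\Big\{\beta^\kappa\ln\frac1{2\varepsilon},\ \exp(cn/\kappa^4)\Big\}.$$

The proof has two parts. First we construct a matrix on which Krylov methods stagnate for exponentially many steps, although the whole segment from this matrix to a multiple of $I$ satisfies (1). The segment allows us to hide the matrix from the method. Then we place many copies of the matrix at successively smaller scales. The difficulty is that (1) must hold on the convex hull of all the copies. We achieve this by putting them on almost orthogonal subspaces.

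Fix $\sigma\in(0,1]$ with $2^{\pi/(2+6\sigma)}>\beta$. For large $\kappa$ put

$$a=\kappa-2\sigma,\qquad \alpha=\arcsin\frac{1+3\sigma}{a},\qquad R=2\cos\alpha,$$

$$N=\big\lfloor\tfrac15R^{\pi/(2\alpha)}\big\rfloor,\qquad m=4N+6,\qquad d=m+N,$$

$$\eta=\frac{\sigma}{4\kappa^2},\qquad \Lambda=e^{8\kappa/\sigma}.$$

As $\kappa\to\infty$ we have $N^{1/\kappa}\to2^{\pi/(2+6\sigma)}\in(\beta,3)$. So we can choose $\kappa_0\ge1$ such that, for $\kappa\ge\kappa_0$,

$$0<\alpha\le\frac\pi6,\qquad N\ge\beta^\kappa\ln(8\kappa\Lambda)\ge2,\qquad \frac{80d}{\eta^2}\le3^\kappa. \tag{5}$$

For the rest of this section let $\kappa\ge\kappa_0$ and $n\ge3^\kappa$.

The first two lemmas use the classical connection between potential theory and Krylov methods for normal matrices (cf. [7, 9]). We apply it to the narrow V-shaped set

$$K=\{se^{\pm i\alpha}\mid 0\le s\le R\}\subset\mathbb C.$$

**Lemma 2.1.** *Every complex polynomial $p$ of degree at most $N$ satisfies $|p(1)|\le2\max_K|p|$.*

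**Proof.** Let $\max_K|p|=1$. By Bernstein's growth inequality, a polynomial of degree at most $N$ that is bounded by one on $[-1,1]$ is bounded by $(|u|+\sqrt{|u|^2+1})^N$ at $u\in\mathbb C$. The substitution $u=2e^{-i\alpha}\zeta/R-1$ gives

$$|p(\zeta)|\le(3+\sqrt{10})^N\le e^{2N}\qquad\text{for }|\zeta|\le R.$$

On the sector $0<|\zeta|<R$, $|\arg\zeta|<\alpha$, consider the bounded harmonic function

$$\omega(\zeta)=\frac4\pi\operatorname{Re}\arctan\big((\zeta/R)^{\pi/(2\alpha)}\big).$$

Apart from the two outer corners, its boundary values are $0$ on $K$ and $1$ on the circular arc. The maximum principle for the subharmonic function $\ln|p|$ (cf. [17]) yields

$$\ln|p(1)|\le2N\omega(1)\le\frac8\pi NR^{-\pi/(2\alpha)}\le\frac8{5\pi}<\ln2.\qquad\square$$

**Lemma 2.2.** *There exist a real $(m,m)$-matrix $S$ and a unit vector $e\in\mathbb R^m$ such that:*

(a) *$(1+3\sigma)\|v\|\le\|((1-\lambda)aI+\lambda S)v\|\le a\|v\|$ for all $v\in\mathbb R^m$ and $\lambda\in[0,1]$;*

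(b) *$\|Sv-e\|\ge\frac12$ for all $v\in\operatorname{span}\{e,Se,\dots,S^{N-1}e\}$.*

**Proof.** Give the complex polynomials of degree at most $N$ the maximum norm on $K$. The dual space has real dimension $2N+2$. Its unit ball is the convex hull of the compact set of functionals $p\mapsto\theta p(\zeta)$ with $|\theta|=1$ and $\zeta\in K$. By Lemma 2.1 and Carathéodory's theorem,

$$\tfrac12p(1)=\sum_{j=1}^{2N+3}\mu_j\theta_jp(\zeta_j)\qquad(\deg p\le N), \tag{6}$$

with $\mu_j\ge0$, $\sum_j\mu_j=1$, $|\theta_j|=1$ and $\zeta_j\in K$. Identify $\mathbb R^m$ with $\mathbb C^{2N+3}$, and put

$$S=a\operatorname{diag}(1-\zeta_j),\qquad e=(\sqrt{\mu_j})_j.$$

The matrix in (a) is diagonal with entries $a(1-\lambda\zeta_j)$. We have $\lambda\zeta_j\in K$, and $\sin\alpha\le|1-\zeta|\le1$ on $K$. This proves (a).

In (b), write $v=q(S)e$ with $\deg q\le N-1$, and put $p(\zeta)=1-a(1-\zeta)\,q(a(1-\zeta))$. Then $p(1)=1$. By the Cauchy–Schwarz inequality and (6),

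$$\|Sv-e\|=\Big(\sum_j\mu_j|p(\zeta_j)|^2\Big)^{1/2}\ge\sum_j\mu_j|p(\zeta_j)|\ge\tfrac12.\qquad\square$$

The next lemma is the resisting oracle of Nemirovsky [15], adapted to $S$.

**Lemma 2.3.** *Let $W\subset\mathbb R^n$ be a subspace of dimension $d$, and let vectors $u_1,\dots,u_N\in\mathbb R^n$ be presented one after another. One can answer $u_i$ by a vector $y_i$, depending only on $u_1,\dots,u_i$, in such a way that at the end there is a linear isometry $U:\mathbb R^m\to W$ with*

$$y_i=Mu_i-b,\qquad\|y_i\|\ge\tfrac12\qquad(i=1,\dots,N),$$

*where*

$$M=aI+U(S-aI)U^{T},\qquad b=Ue. \tag{7}$$

**Proof.** Put $\mathcal K_0=\{0\}$ and $\mathcal K_i=\operatorname{span}\{e,\dots,S^{i-1}e\}$. We have $\dim\mathcal K_i=i$ for $i\le N$. Otherwise $\mathcal K_N$ would be invariant under the nonsingular matrix $S$ and would contain $S^{-1}e$, contrary to Lemma 2.2(b). Choose an orthonormal basis $e_1=e,e_2,\dots,e_m$ of $\mathbb R^m$ such that $e_1,\dots,e_i$ span $\mathcal K_i$ for $i\le N$.

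On receiving $u_i$, choose a unit vector $w_i\in W$ orthogonal to $u_1,\dots,u_i$ and $w_1,\dots,w_{i-1}$. At the end, extend to an orthonormal system $w_1,\dots,w_m$ in $W$ whose new vectors are orthogonal to all the $u_i$. These choices are possible because $d=m+N$. Define $Ue_j=w_j$.

Since $w_j\perp u_i$ for $j\ge i$, we have

$$v_i:=U^Tu_i=\sum_{j<i}\langle w_j,u_i\rangle e_j\in\mathcal K_{i-1},\qquad Sv_i-e\in\mathcal K_i.$$

Therefore the vector

$$y_i:=Mu_i-b=U(Sv_i-e)+a(u_i-Uv_i)$$

is already determined by $u_i$ and $w_1,\dots,w_i$. Its two summands are orthogonal, so Lemma 2.2(b) gives $\|y_i\|\ge\frac12$. $\square$

We now prepare the second part of the construction, starting with a standard packing argument.

**Lemma 2.4.** *Put $Q=\lfloor\exp(\eta^2n/32)\rfloor$. There are $d$-dimensional subspaces $W_0,\dots,W_{Q-1}$ of $\mathbb R^n$ whose orthogonal projections satisfy $\|P_iP_j\|\le\eta$ for $i\ne j$.*

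**Proof.** Take a $d$-dimensional subspace and a $\frac14$-net of its unit sphere with at most $9^d$ points. Apply $Q$ independent, uniformly distributed orthogonal transformations to both. Then $\|P_iP_j\|$ is at most twice the largest value of $|\langle u,v\rangle|$, where $u$ runs through the $i$th net and $v$ through the $j$th.

For $i\ne j$ and one such pair, $|\langle u,v\rangle|>\eta/2$ has probability at most $2e^{-n\eta^2/8}$, by the estimate for spherical caps [3, Lemma 2.2]. In view of (5), the assertion fails with probability at most

$$Q^2\,81^d\,e^{-n\eta^2/8}\le\exp(4.4d-n\eta^2/16)<1.\qquad\square$$

**Lemma 2.5.** *For $j=0,\dots,Q-1$, let $M_j$ be any matrix of the form (7) whose isometry takes values in $W_j$. Then every matrix $M$ in*

$$\Omega_0=\operatorname{conv}\{aI,M_0,\dots,M_{Q-1}\}$$

*satisfies $(1+2\sigma)\|v\|\le\|Mv\|\le a\|v\|$ for all $v\in\mathbb R^n$.*

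**Proof.** Put $\Delta_j=M_j-aI=P_j\Delta_jP_j$. By Lemma 2.2(a), the singular values of $aI+\lambda\Delta_j$ lie in $[1+3\sigma,a]$ for $\lambda\in[0,1]$. This gives the upper estimate, and also $\|\Delta_j\|\le2a$.

Write $M=aI+\sum_j\lambda_j\Delta_j$ with $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. Let $\|v\|=1$ and $v_j=P_jv$. Then

$$\|Mv\|^2=a^2+\sum_j t_j+\sum_{i\ne j}\lambda_i\lambda_j\langle\Delta_iv,\Delta_jv\rangle,$$

where

$$t_j=2a\lambda_j\langle v_j,\Delta_jv_j\rangle+\lambda_j^2\|\Delta_jv_j\|^2=\|(aI+\lambda_j\Delta_j)v_j\|^2-a^2\|v_j\|^2.$$

The sum over $i\ne j$ is at least $-4a^2\eta$. The two expressions for $t_j$ show that $t_j\ge-\gamma_j\|v_j\|^2$, where

$$\gamma_j=\min\{4a^2\lambda_j,\ a^2-(1+3\sigma)^2\}.$$

The matrix $\sum_j\gamma_jP_j$ has the same norm as the block Gram matrix $(\sqrt{\gamma_i\gamma_j}\,P_iP_j)_{i,j}$. The block diagonal part of the latter has norm at most $\max_j\gamma_j$. The remaining part has norm at most $\eta\sum_j\gamma_j$, by Lemma 2.4 and the Cauchy–Schwarz inequality. Consequently,

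$$\sum_j\gamma_j\|v_j\|^2\le a^2-(1+3\sigma)^2+4a^2\eta.$$

Altogether we obtain

$$\|Mv\|^2\ge(1+3\sigma)^2-8a^2\eta\ge(1+3\sigma)^2-2\sigma\ge(1+2\sigma)^2.\qquad\square$$

Finally, fix a $C^\infty$ function $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[\Lambda,\infty)$, and

$$|t\chi'(t)|\le\frac2{\ln\Lambda}=\frac\sigma{4\kappa}.$$

It is obtained by composing a smooth step function of slope at most $2$ with $\ln t/\ln\Lambda$.

**Lemma 2.6.** *Let $z\in\mathbb R^n$ and $\rho>0$. Let $G$ and $\tilde G$ be $C^\infty$ mappings with $\|\tilde G(x)-G(x)\|\le4\kappa\|x-z\|$ whenever $\rho\le\|x-z\|\le\Lambda\rho$. Then*

$$x\mapsto G(x)+\chi(\|x-z\|/\rho)\,(\tilde G(x)-G(x))$$

*is a $C^\infty$ mapping which equals $\tilde G$ on $B(z,\rho)$ and $G$ outside $B(z,\Lambda\rho)$. Its Jacobian at $x$ belongs to $\operatorname{conv}\{\nabla G(x),\nabla\tilde G(x)\}+\sigma B_{n\times n}$.*

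**Proof.** With $t=\|x-z\|/\rho$, the term in which $\chi$ is differentiated has norm at most $4\kappa t|\chi'(t)|\le\sigma$. $\square$

We shall use Lemma 2.6 to pass from one scale to the next, and also to make the germs at evaluation points uninformative. The second device is used for scalar functions in [6, 12].

**Proof of Theorem 2.1.** We run the method through $Q$ phases. Phase $j$ consists of the points $x_k$ with $jN\le k<(j+1)N$. Put

$$r_j=(8\kappa\Lambda)^{-j}.$$

At the beginning of phase $j$ we have a $C^\infty$ mapping $F_{j-1}$, a point $z_j$, the ball $B_j=B(z_j,2\Lambda r_j)$ and an affine mapping $A_{j-1}(x)=M_{j-1}(x-z_j)$, with the following properties:

(i) $F_{j-1}=A_{j-1}$ on an open neighborhood $O_j$ of $B_j$.

(ii) All earlier evaluation points lie outside $B_j$, and all earlier answers are the germs of $F_{j-1}$ at these points.

(iii) All Jacobians of $F_{j-1}$ lie in $\operatorname{conv}\{aI,M_0,\dots,M_{j-1}\}+2\sigma B_{n\times n}$.

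We start with $z_0=0$, $M_{-1}=aI$ and $F_{-1}=A_{-1}$.

*The answers in phase $j$.* For each point $x$ of this phase, present $u=(x-z_j)/r_j$ to the procedure of Lemma 2.3 with $W=W_j$. Let $M_j$ and $b_j$ be the matrix and the unit vector that it produces at the end of the phase. Define

$$A_j(x)=M_j(x-z_j)-r_jb_j,$$

$$G_j(x)=F_{j-1}(x)+\chi\Big(\frac{\|x-z_j\|}{2r_j}\Big)\big(A_j(x)-A_{j-1}(x)\big).$$

If $y$ is the reply of the procedure to $u$, then $A_j(x)=r_jy$. So the value $G_j(x)$ is known as soon as $x$ is presented, and

$$\|A_j(x)\|\ge\tfrac12r_j\qquad\text{for every point $x$ of phase $j$.} \tag{8}$$

If $x\notin B_j$, we give the method the germ of $F_{j-1}$ at $x$, which is also the germ of $G_j$. If $x\in B_j$, we give it the germ of

$$x'\mapsto G_j(x)+a(x'-x). \tag{9}$$

*The next ball.* Let $z_{j+1}=z_j+r_jM_j^{-1}b_j$ be the zero of $A_j$. Then $\|z_{j+1}-z_j\|\le r_j$. The ball $B_{j+1}$ has radius $r_j/(4\kappa)$. Hence it lies in the interior of $B(z_j,2r_j)\subset B_j$, and $G_j=A_j$ on $B(z_j,2r_j)$. By (8), every point of phase $j$ has distance at least $r_j/(2\kappa)$ from $z_{j+1}$. Thus $B_{j+1}$ contains none of the points evaluated so far.

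*The mapping $F_j$.* For $\|x-z_j\|\ge2r_j$ we have

$$\|A_j(x)-A_{j-1}(x)\|\le2a\|x-z_j\|+r_j\le4\kappa\|x-z_j\|.$$

By (i) and Lemma 2.6, the Jacobians of $G_j$ on $O_j$ lie in $\operatorname{conv}\{M_{j-1},M_j\}+\sigma B_{n\times n}$. In particular, they have norm at most $\kappa$.

Let $X_j$ be the set of points of phase $j$ that lie in $B_j$. Choose $\rho>0$ so small that the balls $B(x,\Lambda\rho)$, $x\in X_j$, are pairwise disjoint, lie in $O_j\setminus B_{j+1}$, and contain no point evaluated so far except their centers. On such a ball, the mapping (9) differs from $G_j(x')$ by at most $2\kappa\|x'-x\|$. We insert (9) into $G_j$ on each of these balls by Lemma 2.6, and call the result $F_j$.

Then $F_j$ has all the germs announced so far, and it equals $A_j$ near $B_{j+1}$. On $O_j$ its Jacobians lie in

$$\operatorname{conv}\{aI,M_{j-1},M_j\}+2\sigma B_{n\times n}.$$

Outside a compact subset of $O_j$ it equals $F_{j-1}$. Hence (i)–(iii) hold for $j+1$.

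*Conclusion.* Put $F=F_{Q-1}$. By (iii), $\Omega(F)\subset\Omega_0+2\sigma B_{n\times n}$. Lemma 2.5 and $a+2\sigma=\kappa$ then give $F\in\mathcal F(n,\kappa)$. By (ii), the method generates exactly the points considered above when it is applied to $F$. Moreover, $F(0)=-b_0$ has norm one, and $x(F)=z_Q$ lies in all the nested balls $B_j$.

Let $x$ be a point of phase $j$. If $\|x-z_j\|\le2r_j$, then $F(x)=A_j(x)$, and (8) gives $\|F(x)\|\ge\frac12r_j$. Otherwise we use $x(F)\in B_{j+1}$ to get

$$\|F(x)\|\ge\|x-x(F)\|\ge2r_j-r_j-\frac{r_j}{4\kappa}\ge\tfrac12r_j.$$

With (5) it follows that

$$\|F(x_k)\|\ge\tfrac12(8\kappa\Lambda)^{-k/N}\ge\tfrac12\exp(-k/\beta^\kappa)\qquad\text{for }k<QN.$$

Since $QN\ge2Q>\exp(\eta^2n/32)$, the theorem holds with $c=\sigma^2/512$. $\square$

**Remark 2.1.** Take $\beta=2.97$, $n$ large and $\kappa=\log_3n$. Although the condition number is only logarithmic, reducing the residual by a factor of six requires at least $n^{0.99}$ evaluations, each of which supplies a full Jacobian.

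**Remark 2.2.** The mapping $F$ depends on the method, and no bound on its second derivatives is asserted. No such bound is assumed in [11] either. Since $F$ is defined on all of $\mathbb R^n$, the lower bound also applies to methods confined to an open set containing $0$ and $x(F)$.

## 3. Sharpness of the lower bound

We will prove the following two theorems. The first concerns the rate and the duration in (4).

**Theorem 3.1.** *Let $n\ge1$, $\kappa\ge1$ and $0<\varepsilon<1$. Then:*

(i) $T(n,\kappa,\varepsilon)\le2^{\lceil10\kappa\rceil}\lceil\log_4(1/\varepsilon)\rceil$. *The method uses only values of $F$ and one matrix $A\in\partial F(0)$.*

(ii) $T(n,\kappa,\varepsilon)\le(9\kappa)^{2n}+\lceil8\kappa^2\ln(1/\varepsilon)\rceil$. *The method uses only values of $F$.*

Part (i) and Theorem 2.1 give (3). By part (ii), for large $\kappa$ the range of $k$ in (4) cannot be extended to $2(9\kappa)^{2n}$. So for fixed $\kappa$ the unavoidable slow phase has length $\exp(\Theta(n))$.

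The second theorem shows that the restriction to deterministic methods is necessary.

**Theorem 3.2.** *Let $0<\varepsilon<1$. There is a randomized method which, for every $F\in\mathcal F(n,\kappa)$, finds a point $x$ with $\mathbb E\|F(x)\|^2\le\varepsilon^2\|F(0)\|^2$ after at most*

$$(\lceil16\kappa^2\rceil+1)\,\lceil8\kappa^2\ln(1/\varepsilon)\rceil$$

*evaluations. It uses values of $F$ and Jacobians at points of differentiability.*

At a point $x$ with $F(x)\ne0$ we use the abbreviations

$$r=\|F(x)\|,\qquad w=F(x)/r,\qquad\tau=\frac r{2\kappa^2},\qquad g=\langle w,F(\cdot)\rangle. \tag{10}$$

**Lemma 3.1.** (a) *If $F$ has Lipschitz modulus $\kappa$ on $B(x,\tau)$ and $x'\in B(x,\tau)$, then*

$$\|F(x')\|^2\le r^2-2r\,(g(x)-g(x'))+\frac{r^2}{4\kappa^2}.$$

*In particular, $g(x)-g(x')\ge\tau/2$ implies*

$$\|F(x')\|^2\le\Big(1-\frac1{4\kappa^2}\Big)r^2. \tag{11}$$

(b) *If $F\in\mathcal F(n,\kappa)$, then for each unit vector $u$ there is a unit vector $v(u)$ with $\langle u,Mv(u)\rangle\ge1$ for all $M\in\Omega(F)$.*

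**Proof.** For (a), expand $\|F(x)+(F(x')-F(x))\|^2$.

For (b), let $q$ be the point of least norm in the convex compact set $\{M^Tu\mid M\in\Omega(F)\}$. A square matrix and its transpose have the same singular values, so $\|q\|\ge1$. Since $\langle M^Tu,q\rangle\ge\|q\|^2$ for all $M\in\Omega(F)$, we may take $v(u)=q/\|q\|$. $\square$

Note that $\lceil8\kappa^2\ln(1/\varepsilon)\rceil$ steps satisfying (11) reduce the residual by the factor $\varepsilon$.

**Proof of Theorem 3.1.** *Proof of (i).* We apply nested contraction steps along the homotopy of [11, Lemma 2.2]. Such nesting is the computational form of the method of continuity; for monotone operators, cf. [8]. Put $J=\lceil10\kappa\rceil$ and

$$E(x)=\frac{F(x)-Ax}J,\qquad H_j(x)=Ax+jE(x)\quad(j=0,\dots,J).$$

Then $H_J=F$ and $\operatorname{Lip}(E)\le\frac15$. By (2) and the convexity of $\Omega(F)$,

$$\|H_j(x)-H_j(x')\|\ge\|x-x'\|. \tag{12}$$

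We define procedures $\Psi_j$ such that, for all $x$ and $y$,

$$\|H_j(\Psi_j(x,y))-y\|\le\tfrac14\|H_j(x)-y\|. \tag{13}$$

Put $\Psi_0(x,y)=A^{-1}y$. Suppose that $\Psi_{j-1}$ is given, and consider the step

$$x'=\Psi_{j-1}(x,\,y-E(x)).$$

Let $s=\|H_j(x)-y\|=\|H_{j-1}(x)-(y-E(x))\|$. By (13) for $j-1$,

$$\|H_{j-1}(x')-(y-E(x))\|\le\tfrac14s,$$

and so $\|x'-x\|\le\frac54s$ by (12). Therefore

$$\|H_j(x')-y\|\le\tfrac14s+\|E(x')-E(x)\|\le\tfrac12s.$$

Let $\Psi_j$ consist of two such steps. Then (13) holds for $j$.

Each step evaluates $F$ at the starting point of the inner procedure. By induction, $\Psi_j$ needs the values of $F$ at no more than $2^j$ points, its own starting point included. It remains to apply $\Psi_J(\cdot,0)$ repeatedly, $\lceil\log_4(1/\varepsilon)\rceil$ times.

*Proof of (ii).* Let $Z$ be a $1/(4\kappa)$-net of the unit sphere with $|Z|\le(9\kappa)^n$. For each $u\in Z$ keep a list of directions, which initially is all of $Z$.

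At the current point $x$, choose $u\in Z$ with $\|u-w\|\le1/(4\kappa)$. Take the first direction $v$ on its list and evaluate $F$ at $x'=x-\tau v$. If (11) holds, move to $x'$. Otherwise delete $v$ from the list of $u$.

A direction $v\in Z$ with $\|v-v(u)\|\le1/(4\kappa)$ satisfies $\langle w,Mv\rangle\ge\frac12$ for all $M\in\Omega(F)$. By (2) and Lemma 3.1(a), it is never deleted from the list of $u$. So no list becomes empty, and there are at most $|Z|^2$ unsuccessful evaluations in total. $\square$

**Proof of Theorem 3.2.** We use the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [5], with $v(w)$ as the comparison direction. At the current point $x$, put $\nu=\lceil16\kappa^2\rceil$, $h=\tau/(8\kappa)$ and $u_1=0$.

For $t=1,\dots,\nu$, draw $\xi_t$ uniformly from $B(0,h)$ and $s_t$ uniformly from $[0,1]$, all independently. Put

$$q_t=\nabla F(x+\xi_t-s_t\tau u_t)^Tw,$$

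and let $u_{t+1}$ be the projection of $u_t+q_t/(\kappa\sqrt\nu)$ onto $B(0,1)$. By Rademacher's theorem, $q_t$ exists almost surely. It satisfies $\|q_t\|\le\kappa$ and $\langle q_t,v(w)\rangle\ge1$. Summing the inequalities

$$\|u_{t+1}-v(w)\|^2\le\|u_t-v(w)\|^2-\frac{2}{\kappa\sqrt\nu}\langle q_t,v(w)-u_t\rangle+\frac1\nu$$

gives $\sum_t\langle q_t,v(w)-u_t\rangle\le\kappa\sqrt\nu\le\nu/4$. Hence

$$\frac1\nu\sum_t\langle q_t,u_t\rangle\ge\frac34.$$

Let $\bar g(x')$ be the mean of $g$ over $B(x',h)$. Then $|\bar g-g|\le\tau/8$, and

$$\tau\,\mathbb E\big[\langle q_t,u_t\rangle\mid u_t\big]=\bar g(x)-\bar g(x-\tau u_t).$$

Choose $t$ uniformly from $\{1,\dots,\nu\}$ and move to $x'=x-\tau u_t$. We obtain $\mathbb E[g(x)-g(x')]\ge\tau/2$. By Lemma 3.1(a), inequality (11) holds in conditional expectation. Each such step costs $\nu+1$ evaluations, and the assertion follows by iteration. $\square$

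## 4. Strongly stable stationary points

In [11] the Implicit Function Theorem is applied to the program

$$P(f):\quad\min f_0(z)\quad\text{s.t.}\quad f_i(z)=0\ \ (1\le i\le l),\qquad f_j(z)\le0\ \ (l<j\le m),$$

with $C^2$ data on $\mathbb R^n$. In this section $m$ denotes the number of constraints. Write $t^+=\max\{t,0\}$ and $t^-=\min\{t,0\}$. The stationary points $x=(z,y)$ are the zeros of Kojima's mapping [13]

$$F(z,y)=\begin{pmatrix}\nabla f_0(z)+\sum_{i\le l}y_i\nabla f_i(z)+\sum_{j>l}y_j^+\nabla f_j(z)\\ (-f_i(z))_{1\le i\le l}\\ (y_j^--f_j(z))_{l<j\le m}\end{pmatrix}. \tag{14}$$

Let $\bar x=(\bar z,\bar y)$ be a strongly stable stationary point at which the gradients of the active constraints are linearly independent. Then $\partial F(\bar x)$ is nonsingular [11, Lemma 3.1 and Theorem 3.1]. By the upper semicontinuity of $\partial F$ and the mean value theorem, there are $\delta>0$, $L\ge1$ and $\rho>0$ such that

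$$\delta\|x-x'\|\le\|F(x)-F(x')\|\le L\|x-x'\|\qquad\text{for }x,x'\in B(\bar x,\rho). \tag{15}$$

For these systems the phenomenon of Theorem 2.1 does not occur, whatever the modulus of continuity of the Hessians may be.

**Theorem 4.1.** *Let $F$ be the mapping (14), let $F(\bar x)=0$, and suppose that (15) holds with $L\ge1$. Let $x_0\in B(\bar x,\rho)$ satisfy $\|F(x_0)\|\le\delta\rho/(8L)$, and let $0<\varepsilon\le\frac12$. Then a deterministic method which knows $\delta$ and $L$ and uses only values of $F$ finds a point $x$ with $\|F(x)\|\le\varepsilon\|F(x_0)\|$ after at most*

$$C\,(L^2/\delta)^4\ln(1/\varepsilon)$$

*evaluations. Here $C$ is an absolute constant.*

The proof rests on the following lemma. It is a finite difference relative of Hamiltonian gradient descent (cf. [1]) which needs no continuity of second derivatives.

**Lemma 4.1.** *Let $\Phi=\nabla\varphi$ and $\Phi(x^*)=0$, and suppose that*

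$$\|x-x'\|\le\|\Phi(x)-\Phi(x')\|\le\kappa\|x-x'\|\qquad\text{on }B(x^*,\rho^*).$$

*Let $x\in B(x^*,\rho^*)$ and $0<\|\Phi(x)\|\le\rho^*/2$. From at most $2\lceil16\kappa^2\rceil$ values of $\Phi$ one can compute a point $x'\in B(x^*,\rho^*)$ which satisfies (11) with $\Phi$ in place of $F$.*

**Proof.** Use (10) for $\Phi$, and put $h=\tau/(4\kappa)$ and $\nu=\lceil16\kappa^2\rceil$. Since $\|x-x^*\|\le r$ and $\tau+h\le r$, the ball $B(x,\tau+h)$ lies in $B(x^*,\rho^*)$. On $B(x,\tau)$ define

$$g_h(u)=\frac{\varphi(u+hw)-\varphi(u)}h,\qquad\text{so that}\qquad\nabla g_h(u)=\frac{\Phi(u+hw)-\Phi(u)}h.$$

We have $|g_h-g|\le\kappa h/2=\tau/8$ and $\|\nabla g_h\|\ge1$. Moreover, $\nabla g_h$ has Lipschitz modulus $2\kappa/h$.

Starting from $x$, take $\nu$ steps of length $s=\tau/\nu$, each in the direction of $-\nabla g_h$ at the current point. Each step uses two values of $\Phi$ and lowers $g_h$ by at least

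$$s-\frac{\kappa s^2}h=s\Big(1-\frac{4\kappa^2}\nu\Big)\ge\tfrac34s.$$

The final point $x'$ lies in $B(x,\tau)$ and satisfies $g(x)-g(x')\ge\frac34\tau-\frac14\tau$. Now apply Lemma 3.1(a). $\square$

**Proof of Theorem 4.1.** We transform (14) into a gradient by means of the augmented Lagrangian [18]. Put $s_i=y_i+f_i(z)/L$ for $i=1,\dots,m$, and

$$\mathcal L(z,y)=f_0(z)+\frac L2\Big(\sum_{i\le l}s_i^2+\sum_{j>l}(s_j^+)^2-\|y\|^2\Big).$$

Define a homeomorphism $\Theta(z,y)=(z,\hat y)$ by

$$\hat y_i=s_i\quad(i\le l),\qquad\hat y_j=s_j^++Ls_j^-\quad(j>l).$$

Differentiation gives

$$\nabla\mathcal L=D\,(F\circ\Theta),$$

where $D$ changes the sign of the last $m$ coordinates. One value of $F$ at a point $(z,y)$ determines $f_1(z),\dots,f_m(z)$. Hence a value of $\Theta$ or $\Theta^{-1}$ costs one evaluation of $F$, and a value of $\nabla\mathcal L$ costs two.

By (15) with $y=\bar y$ fixed, the mapping $(f_1,\dots,f_m)$ has Lipschitz modulus $L$ on $B(\bar z,\rho)$. So on $B(\bar z,\rho)\times\mathbb R^m$ the mapping $(z,y)\mapsto(z,s)$ and its inverse have Lipschitz modulus $2$. On this set it follows that

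$$\tfrac12\|x-x'\|\le\|\Theta(x)-\Theta(x')\|\le2L\|x-x'\|.$$

Put $x^*=\Theta^{-1}(\bar x)$ and $\rho^*=\rho/(2L)$. Then $\Theta$ maps $B(x^*,\rho^*)$ into $B(\bar x,\rho)$. Thus $\Phi=(2/\delta)\nabla\mathcal L$ satisfies the hypotheses of Lemma 4.1 with $\kappa=4L^2/\delta$. The starting point $u_0=\Theta^{-1}(x_0)$ satisfies

$$\|u_0-x^*\|\le2\|x_0-\bar x\|\le\frac2\delta\|F(x_0)\|=\|\Phi(u_0)\|\le\frac{\rho^*}2.$$

Apply Lemma 4.1 repeatedly, $\lceil8\kappa^2\ln(1/\varepsilon)\rceil$ times or until a zero is reached, and map the result by $\Theta$. Since $\|\Phi\|=(2/\delta)\|F\circ\Theta\|$, the theorem follows. $\square$

**Remark 4.1.** Two questions are not settled here. The first is the exact base of the exponential in (3), which lies between $2^{\pi/2}$ and $2^{10}$. The second arises because Theorem 2.1 requires $n\ge3^\kappa$: it does not exclude a bound for $T(n,\kappa,\varepsilon)$ that is polynomial in $n$, $\kappa$ and $\ln(1/\varepsilon)$ jointly.
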